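# THE DEGREE DOES NOT DETERMINE THE REACH OF COEFFICIENT HOMOTOPIES FOR THE HORIZONTAL LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homotopy method of Wang and Jiang deforms the data of a horizontal linear complementarity problem while keeping all solutions bounded. We ask how far the method extends if every continuous deformation of the data, in the same variables, is allowed. The classical obstruction is the degree, and we find a second one. We give a symmetric $R_0$-matrix of order 20 and degree one whose problems cannot be reached, with bounded solutions, from any problem that has a single, nondegenerate solution. For large $n$, the $R_0$ pairs of order $n$ and degree one have $2^{\Theta(n^3)}$ connected components, and each component needs its own start problem.

**Mathematical subject classification:** Primary: 90C33; Secondary: 65H20, 55M25.

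**Key words:** complementarity problem; homotopy method; $R_0$ pair; degree.

## 1. Introduction

For $n\times n$ matrices $M,N$ and $q\in R^n$, the horizontal linear complementarity problem HLCP$(M,N,q)$ asks for $x,y\ge0$ with $Mx-Ny+q=0$ and $x^Ty=0$. Wang and Jiang [1] solve it by following the solutions of

$$M_\mu x-N_\mu y+q_\mu=0,\qquad Xy=\mu c,\qquad x,y>0,\quad 0<\mu\le1, \tag{1}$$

where $X=\mathrm{diag}(x)$, $(x^{(0)},y^{(0)})>0$ is the starting point, $c=X^{(0)}y^{(0)}$, and

$$M_\mu=(1-\mu)M,\qquad N_\mu=N,\qquad q_\mu=(1-\mu)q+\mu Ny^{(0)}. \tag{2}$$

Their convergence theorem rests on an a priori bound, proved for strictly feasible problems with a $P(\tau,\alpha,\beta)$ pair and invertible $N$. Kojima et al. [2] have treated copositive-plus and $L^*$-matrices with related homotopies. To go further, one may replace (2) by any continuous family of data, chosen with full knowledge of the problem. This paper concerns the limit of all such extensions.

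One limit is classical. A deformation with bounded solutions preserves the degree, so a start problem with one nondegenerate solution leads only to problems of degree $\pm1$. Howe and Stone [3] have developed degree theory for the linear complementarity problem, and Howe [4] and Morris [5] have constructed matrices of large degree. Sznajder and Gowda [6] and Chi et al. [7] have used the degree for horizontal problems. Miranda-Villatoro et al. [8] have classified problems of order two under a different equivalence, given by homeomorphisms of the cone configuration. For general maps of spheres, Hopf's theorem says that the degree is the only homotopy invariant. To our knowledge, no further obstruction was known for deformations of the data of an HLCP.

We show that there are many.

* A matrix pair can carry a combinatorial *profile* that deformations through $R_0$ pairs cannot remove (Theorem 3.3).
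* For large $n$ and every integer $d$ with $|d|\le2^{0.9n}$, the $R_0$ pairs of degree $d$ have between $2^{n^3/3000}$ and $2^{2n^3}$ components. The lower bound is attained by standard symmetric problems (Theorem 3.6). Exactly one component of degree one can be reached, with bounded solutions, from start problems with a single, nondegenerate solution.
* An explicit symmetric matrix of order 20 has degree one and lies outside that component (Example 3.1).

These results concern homotopies whose first equation is affine in the original variables $(x,y)$. They exclude a bound on the solutions of (1) that is uniform for small $c$, which is the kind of bound that the argument of [1] provides (Lemma 2.5). They do not assert that every individual path diverges.

We write $E$ for the identity matrix, $e$ for a vector of ones, and $L=\{1,\dots,n\}$. For $S\subseteq L$, $1_S$ is its indicator vector and $w(S)=\sum_{i\in S}w_i$. We put $z=(x,y)$ and identify a pair $(M,N)$ with the $n\times2n$ matrix $G=[M,\,-N]$.

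Section 2 contains the definitions and relates them to (1). Section 3 contains the invariant, the count and the example.

## 2. Preliminaries and Definitions

We use two counting results.

**Lemma 2.1** (see [9]). *Given $s\ge\nu\ge2$ real polynomials of degree at most $\delta$ on $R^\nu$, the set where none of them vanishes has at most $(11\delta s/\nu)^\nu$ components.*

A family $\mathcal Z$ of subsets of a finite set is called *quadratic* if $\mathcal Z=\{J:Q(1_J)>0\}$ for a polynomial $Q$ of degree at most two that vanishes at no $0$–$1$ vector.

**Lemma 2.2** (see [10, Corollary 1.2]). *A set of $v$ elements carries $2^{(1/2-o(1))v^3}$ quadratic families.*

**Definition 2.3** (see [6, 7, 11]). $(M,N)$ is an *$R_0$ pair* if zero is the only solution of HLCP$(M,N,0)$. Its *degree* is the Brouwer degree of the map $u\mapsto N\max(u,0)-M\max(-u,0)$. A solution of an HLCP is *nondegenerate* if it has $n$ positive entries and the corresponding columns of $G$ are independent.

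The $R_0$ pairs form an open set $\mathcal R_n\subset R^{2n^2}$, and the degree is constant on its components. For an $R_0$ pair the solution set is bounded for each $q$, and it is nonempty if the degree is not zero. If $(A,E)\in\mathcal R_n$ and all solutions for some $q$ are nondegenerate, the degree is the sum of $\operatorname{sign}\det A_{SS}$ over these solutions. Here $S$ is the support of $x$, and the empty determinant is $1$ [11, Chapter 6].

Let $\mathcal E_+$ and $\mathcal E_-$ be the components of $\mathcal R_n$ containing the pairs $(N,N)$ with $\det N>0$ and $\det N<0$, respectively. Their degrees are $1$ and $-1$. If $A$ is nonnegative with positive diagonal and $N$ is invertible, then $(NA,N)\in\mathcal R_n$. Moving $A$ to $E$ along a segment therefore gives

$$\{(M,N):\ \pm\det N>0,\ \ N^{-1}M>0\text{ entrywise}\}\subset\mathcal E_\pm. \tag{3}$$

**Definition 2.4.** A *coefficient homotopy* is a continuous family of problems HLCP$(M_\mu,N_\mu,q_\mu)$, $0\le\mu\le1$, of order $n$. It joins the *start problem* at $\mu=1$ to the *target problem* at $\mu=0$. It is *bounded* if the solutions of all its problems lie in one bounded set. A problem is *elementary* if it has exactly one solution and this solution is nondegenerate.

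A $P(\tau,\alpha,\beta)$ pair [1], where $\tau\ge0$, $\alpha>0$ and $0\le\beta<1$, is a pair for which $Mu=Nv$ implies

$$u^Tv+\tau\sum_i\max(u_iv_i,0)\ge-\alpha\|u\|^\beta. \tag{4}$$

Part (a) of the next lemma is a uniform form of [1, Lemma 3.2].

**Lemma 2.5.** *(a) Let $(M,N)$ be a $P(\tau,\alpha,\beta)$ pair with $N$ invertible, and let $M\bar x-N\bar y+q=0$ for some $\bar x,\bar y>0$. Then (2) is a bounded coefficient homotopy with an elementary start problem. For every $\bar c>0$, the solutions of (1) with $0<c\le\bar c$ lie in one bounded set.*

*(b) Consider any coefficient homotopy whose target has a bounded solution set. Suppose that its linear equations have a positive solution for each $\mu\in(0,1]$. If, for some $\bar c>0$, the solutions of (1) with $0<c\le\bar c$ lie in one bounded set, then the homotopy is bounded.*

*Proof.* (a) The start problem has the single nondegenerate solution $(0,y^{(0)})$. Scaling $(u,v)$ to infinity shows that (4) holds with right side zero.

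Let $x,y\ge0$ satisfy the linear equations at some $\mu\in[0,1]$, with $Xy\le\bar c$. Put $p=(1-\mu)\bar y+\mu y^{(0)}$ and $g_i=(x_i-\bar x_i)(y_i-p_i)$. Since $(1-\mu)M(x-\bar x)=N(y-p)$, we obtain $\sum g_i\ge-\tau\sum\max(g_i,0)$ for $\mu<1$. This also holds for $\mu=1$, where $y=p$.

Let $\gamma=\max_i\,[\bar c_i+\bar x_i(\bar y_i+y_i^{(0)})]$. Then $g_i\le\gamma-p_ix_i-\bar x_iy_i$, and hence
$$p^Tx+\bar x^Ty\le(1+\tau)n\gamma.$$
As $p\ge\min(\bar y,y^{(0)})>0$, both bounds follow.

(b) Take a solution of the problem at $\mu>0$ and move it slightly toward a positive solution of the linear equations. The new point satisfies $0<Xy\le\mu\bar c$. So every solution with $\mu>0$ lies in the closure of the given bounded set. □

We now define the invariant. Split $L=K\cup C$ into disjoint sets, with $|K|=r\ge3$.

**Definition 2.6.** A *level function* assigns to each $J\subseteq C$ an integer $k(J)$ such that

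$$1\le k(J)\le r-2,\qquad k(J)\ne k(J')\ \text{ whenever $J,J'$ differ in one element}. \tag{5}$$

A *triple* $\sigma=(I,i,J)$ consists of a set $J\subseteq C$, a set $I\subset K$ with $|I|=k(J)$, and a *label* $i\in K\setminus I$. Its *support* is the set of $n+1$ variables
$$\Sigma(\sigma)=\{x_j:\ j\in I\cup J\cup\{i\}\}\cup\{y_j:\ j\in L\setminus(I\cup J)\}.$$

The pair $G$ *realizes* $\sigma$ if the vectors of $\ker G$ that vanish outside $\Sigma(\sigma)$ form a line, spanned by a vector $z(\sigma)$ that is positive on $\Sigma(\sigma)$. We normalize $e^Tz(\sigma)=1$. The pair has *profile* $k$ if it realizes all triples.

Thus $z(\sigma)$ violates complementarity only at its label. Having profile $k$ is an open condition on $G$, by Cramer's rule.

**Example 2.1.** Let $n=r=3$, $M=\frac23ee^T-E$ and $N=E$. The polytope $\{z\ge0:Gz=0,\ e^Tz=1\}$ is given by $x_j+y_j=\frac13$, $e^Tx=\frac12$ and $z\ge0$. It is a hexagonal section of a cube. Its vertices are the six vectors $z(\sigma)$ for $k(\emptyset)=1$. Adjacent vertices have different labels, so an edge cannot shrink to a point without producing a nonzero solution of HLCP$(M,N,0)$. Theorem 3.3 applies this idea to many such sections at once.

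## 3. Main Results

We first reduce the question to one about components. Suppose that a problem $P$ with data $(G,q)$ has a bounded solution set. Choose $\rho>0$ with $e^Tz<\rho$ for all its solutions, and put
$$G^\rho=G+\rho^{-1}qe^T.$$
This is an $R_0$ pair: a nonzero solution of its homogeneous problem, scaled to $e^Tz=\rho$, would solve $P$. The component of $G^\rho$ does not depend on $\rho$, and we call it the *class* of $P$. If $G\in\mathcal R_n$, letting $\rho\to\infty$ shows that the class is the component of $G$.

**Lemma 3.1.** *Two problems with bounded solution sets are joined by a bounded coefficient homotopy if and only if they have the same class. Such a problem is joined in this way to an elementary problem if and only if its class is $\mathcal E_+$ or $\mathcal E_-$.*

*Proof.* Along a bounded homotopy one $\rho$ serves for all $\mu$, so $G_\mu^\rho$ is a path in $\mathcal R_n$.

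Conversely, a path in $\mathcal R_n$ with constant term zero is a bounded homotopy. It therefore suffices to join $(G,q)$ to $(G^\rho,0)$. Use the data $(G+\mu\rho^{-1}qe^T,\ (1-\mu)q)$. For a solution $z\ne0$, put $\lambda=1-\mu+\mu e^Tz/\rho>0$. Then $z/\lambda$ solves $P$, so $e^Tz<(1-\mu)\rho+\mu e^Tz$. This forces $e^Tz<\rho$, and the first assertion follows.

Both $\mathcal E_+$ and $\mathcal E_-$ are classes of elementary problems, namely of HLCP$(N,N,Ne)$. Now let $P$ be any elementary problem. Exchanging $x_i$ with $y_i$, or multiplying the equations by an invertible matrix, commutes with forming $G^\rho$ and preserves $\mathcal E_+\cup\mathcal E_-$. So we may assume that $N=E$, $q>0$, and $(0,q)$ is the only solution.

Consider the pairs
$$(M+aqe^T,\ E-bqe^T),\qquad a>0,\quad 0\le b<1/e^Tq.$$
A solution of the homogeneous problem satisfies $Mx-y+\lambda q=0$ with $\lambda=ae^Tx+be^Ty$. If $\lambda>0$, then $(x,y)=\lambda(0,q)$ and $be^Tq=1$, which is excluded. Hence $\lambda=0$, which gives $x=y=0$. So all these pairs lie in one component of $\mathcal R_n$. They include $G^\rho$ and, for $b=0$ and large $a$, a pair in (3). □

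For a pair $G$ and $J\subseteq C$, define the polytope
$$F_J=\{z\ge0:\ Gz=0,\ e^Tz=1,\ y_J=0,\ x_{C\setminus J}=0\}.$$

**Lemma 3.2.** *Fix $J$, and suppose that $G$ realizes all triples $(I,i,J)$.*

*(a) The vertices of $F_J$ are exactly the vectors $z(I,i,J)$.*

*(b) Let $a\in K$, and let $\zeta$ be one of the variables $x_a,y_a$. If $\zeta$ is positive at a vertex of $F_J$, then its value there is at least its value at some vertex with label $a$.*

*Proof.* (a) Let $\sigma=(I,i,J)$. The vector $z(\sigma)$ is a nondegenerate basic feasible solution of the $n+1$ equations $Gz=0$, $e^Tz=1$. Hence it is a vertex of $F_J$, and each edge at this vertex is obtained by admitting one more variable. There are two cases.

* Admit $x_j$ with $j\in K\setminus(I\cup\{i\})$. The edge contains the vertex $z(I,j,J)$, and so ends there. The variable that drops to zero is $x_i$.
* Admit $y_j$ with $j\in I$. The edge contains the vertex $z((I\setminus\{j\})\cup\{i\},j,J)$, and so ends there. The variable that drops to zero is $y_i$.

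The listed vertices are thus closed under adjacency. Since the graph of a polytope is connected, there are no others.

(b) Because $1\le k(J)\le r-2$, the variable $\zeta$ vanishes at some vertex. So there is an edge path from the given vertex along which $\zeta$ decreases to zero. By the two cases above, the last vertex on this path with $\zeta>0$ has label $a$. □

Call a pair *generic* if at most one $n\times n$ minor of $G$ vanishes. Studying a deformation one vanishing minor at a time is a familiar device from the theory of oriented matroids [12].

**Theorem 3.3.** *If a component of $\mathcal R_n$ contains a pair with profile $k$, then all its generic pairs have profile $k$. Consequently, for a fixed splitting $L=K\cup C$, $R_0$ pairs with different profiles lie in different components. No pair with a profile lies in $\mathcal E_+\cup\mathcal E_-$.*

*Proof.* The $n\times n$ minors are irreducible polynomials in the entries of $G$, and no two are proportional. So the nongeneric pairs form an algebraic set of codimension at least two. Removing it from the component leaves a connected, dense, open subset $\mathcal U$. The pairs with profile $k$ form a nonempty open subset of $\mathcal U$. We show that this subset is closed in $\mathcal U$.

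Let $G^{(\nu)}\to G\in\mathcal U$, where each $G^{(\nu)}$ has profile $k$. Passing to a subsequence, assume that $z^{(\nu)}(\sigma)\to\hat z(\sigma)$ for every triple $\sigma$. Each limit is a nonzero, nonnegative vector in $\ker G$ that vanishes outside $\Sigma(\sigma)$.

*Step 1: labels.* If $\sigma$ has label $i$, then both $x_i$ and $y_i$ are positive in $\hat z(\sigma)$. Otherwise $\hat z(\sigma)$ would be complementary, contrary to $G\in\mathcal R_n$.

*Step 2: indices in $K$.* There are finitely many triples. By Step 1, the label variables of all the $z^{(\nu)}(\sigma)$ therefore have a common positive lower bound for large $\nu$. By Lemma 3.2(b), the same bound holds for every variable of $\Sigma(\sigma)$ with index in $K$. So these variables are positive in $\hat z(\sigma)$. In particular,

$$\hat z(I,i,J)\ \text{ has exactly } k(J)+1 \text{ positive entries } x_a \text{ with } a\in K. \tag{6}$$

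*Step 3: indices in $C$.* Since $G$ is generic, any $n+1$ of its columns have rank $n$. Thus $G$ realizes $\sigma$ whenever $\hat z(\sigma)$ has $n+1$ positive entries. Moreover, all nonzero kernel vectors with at most $n$ nonzero entries have the same support. Indeed, a support of size less than $n$, or two different supports of size $n$, would give two vanishing minors.

Suppose that $\hat z=\hat z(I,i,J)$ has at most $n$ positive entries. By Step 2 it has $x_j=y_j=0$ for some $j\in C$. Let $J'$ differ from $J$ exactly in $j$. Then $\hat z$ belongs to the polytope $F_{J'}$ of $G$.

By (5) and (6), no vector $\hat z(I',i',J')$ has the same support as $\hat z$. Each of them therefore has $n+1$ positive entries, so $G$ realizes all triples $(I',i',J')$. By Lemma 3.2(a), every point of $F_{J'}$ has at least $n+1$ positive entries. This contradicts $\hat z\in F_{J'}$.

Hence $G$ has profile $k$, and by connectedness so does every pair in $\mathcal U$.

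By Lemma 3.2(a), a pair has at most one profile for a given splitting. This proves the second assertion. Finally, the open sets in (3) contain generic pairs. For such a pair, $Gz=0$ and $0\ne x\ge0$ imply $y>0$. It realizes no triple, because $z(I,i,J)$ would have $y_I=0$ with $I\ne\emptyset$. □

Next we construct pairs with profiles. They are perturbations of a positive rank-one matrix minus a diagonal matrix. We claim no novelty for this form; compare the examples of large degree in [4, 5].

Choose the following data:

* integer weights with $w_j=1$ on $K$ and $w_j\ge2$ on $C$;
* an integer $\theta$ with $w(C)+2\le\theta\le r-2$;
* a quadratic family $\mathcal Z$ on $C$.

Since $t_j^2=t_j$ on $0$–$1$ vectors, the polynomial of $\mathcal Z$ may be written as $Q(t)=t^TBt-b$, where $B$ is symmetric and vanishes outside $C\times C$. For $\varepsilon>0$ put

$$D=\mathrm{diag}(w)-\varepsilon B,\qquad \theta_\varepsilon=\theta+\varepsilon b,\qquad A=\frac{ww^T}{\theta_\varepsilon}-D. \tag{7}$$

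Define $k(J)=\theta-w(J)-1$ for $J\in\mathcal Z$, and $k(J)=\theta-w(J)$ otherwise. This function satisfies (5).

**Lemma 3.4.** *For small $\varepsilon>0$, $(A,E)$ is an $R_0$ pair with profile $k$, and*

$$\deg(A,E)=\Delta-\sum_{J\in\mathcal Z}(-1)^{|J|+\theta-w(J)}\binom r{\theta-w(J)}, \tag{8}$$

*where $\Delta$ is the coefficient of $t^\theta$ in $(1-t)^{r-1}\prod_{j\in C}(1-t^{w_j})$.*

*Proof.* For $S\subseteq L$, let $\xi^S$ equal $D_{SS}^{-1}w_S$ on $S$ and zero elsewhere, and let $\phi(S)=w^T\xi^S$. At $\varepsilon=0$ we have $\xi^S=1_S$. Also $\phi(S)=|S\cap K|+\phi(S\cap C)$, and for $J\subseteq C$,

$$\theta_\varepsilon-\phi(J)=\theta-w(J)-\varepsilon Q(1_J)+O(\varepsilon^2). \tag{9}$$

Choose $\varepsilon$ so small that

(i) $D$ is positive definite;

(ii) for every $S$, $\xi^S$ is positive on $S$ and $w-D\xi^S$ is positive outside $S$;

(iii) $k(J)<\theta_\varepsilon-\phi(J)<k(J)+1$ for every $J\subseteq C$.

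By (iii), $\phi(S)\ne\theta_\varepsilon$ for all $S$. Therefore

$$\det A_{SS}=(-1)^{|S|}\det D_{SS}\,\bigl(1-\phi(S)/\theta_\varepsilon\bigr)\ne0, \tag{10}$$

and $(A,E)$ is an $R_0$ pair.

The equation $y=Ax$ is equivalent to $y+Dx=tw$ together with $w^Tx=\theta_\varepsilon t$. Suppose that $(x,y)$ vanishes outside $\Sigma(I,i,J)$, and put $S=I\cup J$. The equations $(y+Dx)_j=tw_j$ with $j\ne i$ say that $(x,y)$ agrees with $t(\xi^S,\,w-D\xi^S)$ at all indices other than $i$. The two remaining equations give
$$x_i=t\bigl(\theta_\varepsilon-\phi(J)-k(J)\bigr),\qquad y_i=t-x_i.$$
These solutions form a line. By (ii) and (iii), they are positive on $\Sigma(I,i,J)$ for $t>0$. So the pair has profile $k$.

To compute the degree, take $q=w$. A solution satisfies $y+Dx=sw$ with $s=1+w^Tx/\theta_\varepsilon\ge1$. If $y$ vanishes on $S$ and $x$ vanishes outside $S$, then $x=s\xi^S$ and $s(1-\phi(S)/\theta_\varepsilon)=1$. By (ii) and (10), there is exactly one solution for each $S$ with $\phi(S)<\theta_\varepsilon$, and there are no others. Each is nondegenerate and has sign $(-1)^{|S|}$. Hence
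$$\deg(A,E)=\sum_{J\subseteq C}(-1)^{|J|}\sum_{l=0}^{k(J)}(-1)^l\binom rl.$$
The inner sum is the coefficient of $t^{k(J)}$ in $(1-t)^{r-1}$. So the total would be $\Delta$ if every upper limit were $\theta-w(J)$. Removing the last term for each $J\in\mathcal Z$ gives (8). □

The terms of (8) are large. The next lemma allows us to make them cancel to a prescribed value.

**Lemma 3.5.** *Let $r\ge64$ and $h=\lfloor r/2\rfloor$, and suppose that none of $r,r-1,\dots,r-7$ is a prime power. Then every integer $a$ with $|a|\le\binom rh$ can be written as*
$$a=\sum_{l=8}^{h+1}(-1)^lc_l\binom rl,\qquad c_l\in\{0,1,\dots,r\}.$$

*Proof.* Let $g_l$ be the greatest common divisor of $\binom r8,\dots,\binom rl$. We first show that $g_h=1$. No prime larger than $r$ divides $g_h$. For a prime $p\le r$, let $p^j$ be its largest power not exceeding $r$. Then $8\le\sqrt r<p^j\le r-8$. By Lucas' theorem, $\binom r{p^j}$ is congruent modulo $p$ to the leading base-$p$ digit of $r$, so it is not divisible by $p$. By symmetry, it is one of $\binom r8,\dots,\binom rh$. Thus $g_h=g_{h+1}=1$.

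We claim that, for $8\le l\le h+1$, every multiple $m$ of $g_l$ with $0\le m\le(r-l)\binom rl$ has the form
$$m=\sum_{j=8}^l(-1)^{l-j}c_j\binom rj,\qquad c_j\in\{0,\dots,r\}.$$
This is clear for $l=8$. For $l>8$, the congruence $c\binom rl\equiv m\pmod{g_{l-1}}$ is solvable because $g_l$ divides $m$. Its solution set is invariant under $c\mapsto c\pm l$, because
$$l\binom rl=(r-l+1)\binom r{l-1}.$$
Choose a solution $c_l$ with $m\le c_l\binom rl<m+l\binom rl$. Then $0\le c_l<r$. The number $c_l\binom rl-m$ satisfies the hypotheses for $l-1$, so the claim follows by induction.

Finally, take $l\in\{h,h+1\}$ with $(-1)^la\ge0$. The claim applies to $m=|a|$, since $(r-l)\binom rl\ge\binom rh$. □

**Theorem 3.6.** *Let $n$ be sufficiently large. Then $\mathcal R_n$ has at most $2^{2n^3}$ components. For every integer $d$ with $|d|\le2^{0.9n}$, at least $2^{n^3/3000}$ components have degree $d$ and contain a pair $(A,E)$ with $A$ symmetric.*

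*Proof.* There are $2^n$ minors of $G$ that use exactly one of the two columns of each index. A pair for which none of them vanishes is an $R_0$ pair, and such pairs are dense. Hence every component of $\mathcal R_n$ contains a component of this set. Lemma 2.1, with $s=2^n$, $\delta=n$ and $\nu=2n^2$, gives the upper bound.

For the lower bound we split $C=U\cup V$. The set $V$ supplies many profiles, and the set $U$ corrects the degree.

*Step 1: the weights.* By the Chinese remainder theorem, there is a residue class of integers $r$ for which each of $r,\dots,r-7$ has two distinct prime factors. Choose $r=\frac{10}{11}n+O(1)$ in this class, and put
$$\theta=r-2,\qquad u=\lceil r^{1/3}\rceil,\qquad s=\lceil r/(4u)\rceil,\qquad m=\lceil\sqrt r\,\rceil.$$
Let $U$ consist of

* indices $a_1,a_1',\dots,a_s,a_s'$, each of weight $u$;
* a block $b_0,\dots,b_{2u-1}$, where $b_f$ has weight $f+2$;
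* two further blocks, each with $m$ indices of weight $2$, numbered $0,\dots,m-1$.

Then $|U|=O(r^{2/3})$ and $w(U)=r/2+O(r^{2/3})$. Let $V$ consist of the remaining $v=n-r-|U|=(\frac1{10}+o(1))r$ indices, each of weight $2$. Since $w(C)=(0.7+o(1))r$, the condition $w(C)+2\le\theta$ holds.

*Step 2: a family with prescribed contribution.* A *selector* is a subset of $U$ consisting of $a_1,a_1',\dots,a_p,a_p'$ for some $0\le p\le s$, and one index from each of the three blocks. The polynomial
$$\Pi(t)=\sum_{p=1}^s(t_{a_p}-t_{a_p'})^2+\sum_{p=1}^{s-1}t_{a_{p+1}}(1-t_{a_p})+\sum_{\text{blocks}}\Bigl(1-\sum_{j\in\text{block}}t_j\Bigr)^2$$
is zero on selectors and at least $1$ on all other subsets of $U$.

A selector $J$ has odd size. If it contains $b_f$, we call
$$l(J)=w(J)+2=8+2up+f$$
its *height*. If its indices in the last two blocks have numbers $j$ and $j'$, we call $mj+j'$ its *address*. For each $l\in\{8,\dots,\lfloor r/2\rfloor+1\}$ and each address in $\{0,\dots,m^2-1\}$, there is exactly one selector with that height and address.

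Let integers $0\le c_l\le r$ be given for these heights, and put $c_l=0$ for all other $l$. On selectors, the address is a linear function $\lambda(t)$. With the conventions $t_{a_0}=1$ and $t_{a_{s+1}}=0$, the number $c_{l(J)}$ is the value of the quadratic polynomial
$$\gamma(t)=\sum_{p=0}^s\sum_{f=0}^{2u-1}c_{8+2up+f}\,(t_{a_p}-t_{a_{p+1}})\,t_{b_f}.$$
For large $\Lambda$, the polynomial $Q_U=\gamma-\lambda-\frac12-\Lambda\Pi$ therefore defines a quadratic family $\mathcal Z_U$ consisting of exactly $c_l$ selectors of each height $l$. Since $\theta-w(J)=r-l(J)$, this family contributes

$$(-1)^r\sum_l(-1)^lc_l\binom rl \tag{11}$$

to the right side of (8).

*Step 3: combining two families.* Let $\mathcal Z_V$ be any quadratic family on $V$ that does not contain $\emptyset$, with polynomial $Q_V$. Multiply by positive constants so that $Q_U(0)=Q_V(0)=-1$. For large $\Lambda'$, the polynomial
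$$Q_U+Q_V+1-\Lambda'\Bigl(\sum_{j\in U}t_j\Bigr)\Bigl(\sum_{j\in V}t_j\Bigr)$$
shows that $\mathcal Z=\mathcal Z_U\cup\mathcal Z_V$ is a quadratic family on $C$.

*Step 4: fixing the degree.* The contribution $\Delta_V$ of $\mathcal Z_V$ to (8) satisfies
$$|\Delta_V|\le2^v\binom r{2v+2}\le2^{0.83r}$$
for large $n$, since the binary entropy of $1/5$ is less than $0.73$.

For complex $t$ with $|t|=1$ we have $|1-t|^2+|1+t|^2=4$. Consequently
$$|1-t|^8\,|1-t^2|=|1-t|^9\,|1+t|\le2^{10}\sqrt{0.9^9\cdot0.1}<0.8\cdot2^8.$$
As $8v\le r-1$, Cauchy's estimate on the unit circle gives
$$|\Delta|\le2^{|U|+r-1}\,0.8^{\,v}\le2^{0.97r}$$
for large $n$. Also $|d|\le2^{0.99r+O(1)}$. Hence
$$|d-\Delta-\Delta_V|\le\frac{2^r}{r+1}\le\binom r{\lfloor r/2\rfloor}.$$
By Lemma 3.5, we can choose the $c_l$ so that (11) equals $d-\Delta-\Delta_V$. Lemma 3.4 then gives a symmetric matrix $A$ for which $(A,E)$ is an $R_0$ pair of degree $d$.

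*Step 5: counting.* The profile of this pair determines $\mathcal Z_V$. By Theorem 3.3, different families $\mathcal Z_V$ give different components. Replacing $Q_V$ by $-Q_V$ shows that exactly half of the quadratic families on $V$ omit $\emptyset$. Since $v=(\frac1{11}+o(1))n$, Lemma 2.2 gives at least $2^{(1/2662-o(1))n^3}$ components. □

**Corollary 3.7.** *Let $n$ be sufficiently large. Suppose that every problem HLCP$(A,E,q)$ of order $n$, with $A$ a symmetric $R_0$-matrix of degree one, is joined by a bounded coefficient homotopy to a member of a fixed list of start problems. Then the list has at least $2^{n^3/3000}$ members. Conversely, some list of at most $2^{2n^3}$ problems serves for all HLCPs of order $n$ with bounded solution sets.*

*Proof.* Combine Lemma 3.1 and Theorem 3.6. □

**Corollary 3.8.** *Let $(M,N)$ be an $R_0$ pair with a profile, and let $q$ be arbitrary. Consider any coefficient homotopy with target HLCP$(M,N,q)$ whose start problem is elementary or satisfies the hypotheses of Lemma 2.5(a). This homotopy is unbounded. If its linear equations have a positive solution for each $\mu\in(0,1]$, then for every $\bar c>0$ the solutions of (1) with $0<c\le\bar c$ form an unbounded set.*

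*Proof.* By Lemmas 2.5(a) and 3.1, the start problem has class $\mathcal E_+$ or $\mathcal E_-$. By Theorem 3.3, the target does not. Now apply Lemmas 3.1 and 2.5(b). □

The positivity assumption in Corollary 3.8 is necessary for (1) to have a path from $\mu=1$ to $\mu=0$ at all. We close with an example of degree one that can be checked by hand.

**Example 3.1.** Let $n=20$, $K=\{1,\dots,15\}$ and $C=\{16,\dots,20\}$. Give the indices of $C$ weight $2$. In (7) take $\theta=12$, $b=\frac12$, $\varepsilon=\frac1{25}$ and

$$B_{CC}=\frac12\begin{pmatrix}2&1&0&0&-1\\1&-2&1&0&0\\0&1&-2&1&0\\0&0&1&-2&1\\-1&0&0&1&2\end{pmatrix},$$

so that

$$A=\frac{50}{601}\,ww^T-\mathrm{diag}(w)+\frac1{25}B.$$

This $\varepsilon$ is small enough for Lemma 3.4. Indeed, $\|\varepsilon B/2\|_\infty=\varepsilon$, so $D$ is positive definite. For $J\subseteq C$, the entries of $\xi^J_J=(E-\varepsilon B_{JJ}/2)^{-1}e$ differ from $1$ by at most $\frac1{24}$, which gives (ii). By the Neumann series, the remainder in (9) is at most $10\varepsilon^2/(1-\varepsilon)<\varepsilon/2$ in absolute value. Since $\frac12\le|Q(1_J)|\le\frac{21}2$, condition (iii) follows.

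Number the indices of $C$ from $1$ to $5$. Then
$$Q(t)=t_1-t_2-t_3-t_4+t_5+t_1t_2+t_2t_3+t_3t_4+t_4t_5-t_5t_1-\tfrac12.$$
Table 1 lists the sets on which $Q$ is positive.

| Size of $J$ | Members $J$ of $\mathcal Z$ | Contribution to (8) |
|---|---|---|
| 1 | 1, 5 | $2\binom{15}{10}=6006$ |
| 2 | 12, 15, 45 | $-3\binom{15}{8}=-19305$ |
| 3 | 123, 125, 145, 345 | $4\binom{15}{6}=20020$ |
| 4 | all five | $-5\binom{15}{4}=-6825$ |
| 5 | 12345 | $\binom{15}{2}=105$ |

TABLE 1. The degree in Example 3.1

The polynomial $f(t)=(1-t)^{14}(1-t^2)^5$ satisfies $t^{24}f(1/t)=-f(t)$, so its middle coefficient $\Delta$ is zero. Therefore
$$\deg(A,E)=6006-19305+20020-6825+105=1.$$

Thus HLCP$(A,E,q)$ has a nonempty bounded solution set for every $q$, and $(A,E)$ has the same degree as $(E,E)$. Nevertheless, by Corollary 3.8, for no $q$ does a bounded coefficient homotopy lead to it from an elementary problem, or from any problem covered by the convergence theorem of [1].

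We do not know the least order in which such an example exists, or how many artificial variables would remove the obstruction.
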